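# Sharp Zeroth-Order Topological Guarantees for Magnitude Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order persistent homology of a neural network layer is carried by its maximum spanning tree (MST). Balwani and Krzyston bounded from below the expected fraction of this tree that survives magnitude pruning. Their bound tends to $1/6$ for square layers and to $0$ for very unbalanced ones, while general matroid results give $1-1/e$. We prove an explicit bound for every fully connected layer with randomly ordered weights. It is asymptotically exact however the two widths grow, and tends to $0.838\ldots$ for square layers. We then treat arbitrary graphs with independent, not necessarily identically distributed weights. If each weight survives with probability $O(\lambda)$, a fixed-point formula gives the expected overlap up to an error $O(\lambda\log(1/\lambda))$, with no condition on degrees, geometry or distance from criticality. This order of error is optimal.

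## 1. Introduction

Trained neural networks often keep their accuracy after most of their weights have been discarded, and the usual way to choose the survivors is by magnitude (Han et al., 2015; Frankle & Carbin, 2019). Balwani and Krzyston (2022) proposed a topological explanation. The neural persistence of a layer (Rieck et al., 2019) depends only on its MST, and magnitude pruning (MP) tends to keep the edges of that tree.

Their main theorem concerns a fully connected layer with $m,n\ge2$ inputs and outputs, pruned to its $\alpha=m+n-1$ largest weights. It states that the retained fraction $X$ of the MST satisfies

$$\mathbb E[X]\ \ge\ \frac1\alpha\sum_{i=0}^{\min(m,n)}\frac{(m-i)(n-i)}{mn-i}.\tag{1}$$

The proof implicitly takes the order of the magnitudes to be uniformly random. The authors note that (1) is not tight, and they ask for an extension to global pruning. We address both points.

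### 1.1 Related Work

Girrbach et al. (2023) sharpened the known bounds on neural persistence itself. The strongest earlier information that we know of on the overlap comes from combinatorics.

The overlap is the normalized rank of a random set in a graphic matroid. The correlation gap inequality (Calinescu et al., 2007; see also Soto, 2010) therefore yields $\mathbb E[X]\ge1-1/e$ for fully connected layers. Husić et al. (2022) improve this constant in terms of rank and girth, but at girth four their gain is exponentially small in $\alpha$.

The overlap can also be read from the number of components of a random graph, a connection used by Frieze (1985). Do, Erde and Kang (2020, Corollary 4.9) determine this number up to a factor $1+o(1)$ for supercritical random bipartite graphs with a fixed ratio of part sizes. The limiting overlap at fixed $m/n$ follows from their result, and we do not claim it as new. Branching process limits are also known for regular graphs of growing degree (Beveridge et al., 1998) and for graphs generated by a kernel (Bollobás et al., 2007). Finer expansions are available for the complete graph (Cooper et al., 2012).

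Percolation on arbitrary finite graphs has received recent attention (Christoph et al., 2026). In particular, the appendix of arXiv:2612.14648 bounds the expected number of components from *below* by coupling with a Poisson branching process. A pruning guarantee needs the opposite inequality, which that domination does not give. We know of no earlier bound of optimal order in this direction for arbitrary graphs. Jain et al. (2018) study the analogous mean-field question for Ising models.

### 1.2 Contributions

- An explicit lower bound for all fully connected layers, which is asymptotically exact uniformly in their shape (Theorem 3.2).
- A formula for the overlap on any graph with independent weights, with error $O(\lambda\log(1/\lambda))$ (Theorem 3.3). This is our main result, and it covers sparse masks and global pruning.
- A proof that this order of error cannot be improved (Proposition 3.4).
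- A correction of the sparse-layer corollary to (1) (Corollary 3.5).

## 2. Background & Notation

### 2.1 Magnitude Pruning & Neural Persistence

A layer, a masked layer or a whole network is viewed as a connected simple graph $G=(V,E)$ with edge weights $w_e$. Put $N=|V|$ and $\alpha=N-1$. Order the edges by decreasing magnitude, breaking ties in the same way for pruning and for the MST.

MP retains an initial segment $S$ of this order, either the top $k$ edges or the edges above a threshold. The *fraction of overlap* is $X=|S\cap\operatorname{MST}(G)|/\alpha$. After reading $S$, Kruskal's algorithm has built a maximal forest of $(V,S)$. Hence

$$\alpha X=N-\kappa(S),\tag{2}$$

where $\kappa$ counts connected components, including isolated vertices.

Some assumption on the weights is necessary. If the top $\alpha$ weights of a layer lie in a $\lceil\sqrt\alpha\rceil\times\lceil\sqrt\alpha\rceil$ block, then $X=O(\alpha^{-1/2})$. We call the weights *randomly ordered* if all orders of the edges are equally likely.

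### 2.2 Branching Processes

Let $A=(a_{uv})_{u,v\in V}$ be symmetric and nonnegative, with zero diagonal. In the associated branching process, an individual of type $u$ has $\operatorname{Poisson}(a_{uv})$ children of each type $v$, independently. The vector $q$ of extinction probabilities is the smallest solution in $[0,1]^V$ of

$$q_u=\exp\Big(-\sum_v a_{uv}(1-q_v)\Big).$$

It can be computed by iterating this equation from $q=0$. All logarithms are natural.

## 3. A Branching Perspective on Magnitude-Based Pruning

By (2), each additional component of the pruned graph costs exactly one MST edge. We first define a prediction for the number of components and then bound its error.

### 3.1 The Predicted Overlap

**Definition 3.1.** The *predicted number of components* of $A$ is

$$U(A):=\sum_u q_u-\tfrac12\,q^{\mathsf T}Aq .$$

For a layer with $m$ inputs and $n$ outputs, let $(x,y)$ be the smallest solution in $[0,1]^2$ of

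$$x=e^{-(N/m)(1-y)},\qquad y=e^{-(N/n)(1-x)},\qquad N=m+n.$$

The *predicted overlap* of the layer is

$$\phi:=1-\frac{mx+ny}{N}+xy .$$

The number $\phi$ depends only on $m/n$. It equals $0.838\ldots$ when $m=n$, and it tends to $1-1/e$ as $m/n\to\infty$.

### 3.2 Bounds on the Overlap for Fully Connected Layers

**Theorem 3.2.** *Let a fully connected layer with widths $m\ge n\ge2$ have randomly ordered weights, and retain its top $\alpha$ weights. Put*

$$\gamma:=m\left[\Big(1-\frac1m\Big)^{\alpha}-\binom{mn-n}{\alpha}\Big/\binom{mn}{\alpha}\right].$$

*Then $\gamma\ge0$ and*

$$\frac{N\phi+\gamma-3-\frac12\log n}{\alpha}\ \le\ \mathbb E[X]\ \le\ \frac{N\phi+\gamma+2\sqrt N}{\alpha}.$$

*Proof.* In Appendix A.4.

The case $m<n$ follows by exchanging inputs and outputs. The gap between the two bounds tends to zero whenever $N\to\infty$, even if $n$ stays bounded.

### 3.3 Bounds on the Overlap for Arbitrary Architectures

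**Theorem 3.3.** *Let $G$ be any connected graph with independent weights, and retain the edges with $|w_e|>t$. Put $p_e=\mathbb P(|w_e|>t)$. Let $a_{uv}=-\log(1-p_{uv})$ on edges and $a_{uv}=0$ elsewhere. If all $a_{uv}\le\lambda$, where $0<\lambda\le1$, then*

$$N-U(A)-\lambda N\Big(300+26\log\frac1\lambda\Big)\ \le\ \alpha\,\mathbb E[X]\ \le\ N-U(A).$$

*If $k=\sum_ep_e$ is an integer, retaining the top $k$ weights instead changes $\alpha\mathbb E[X]$ by at most $\sqrt k/2$.*

*Proof.* In Appendix A.1.

Taking $G$ to be the stratified graph of a network gives a guarantee for global pruning, measured against the MST of the whole network. The distribution of a weight may depend on its layer and on both of its neurons.

**Proposition 3.4.** *Take the fully connected $d\times d$ layer with $a_e=\lambda=1/d$ on every edge. For all sufficiently large $d$,*

$$\alpha\,\mathbb E[X]\le N-U(A)-\tfrac1{14}\,\lambda N\log\frac1\lambda .$$

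*Proof.* In Appendix A.2.

The error in Theorem 3.3 is therefore optimal up to a constant factor, including the logarithm.

**Corollary 3.5.** *Consider a connected layer with $pmn$ edges, in which all inputs have the same degree and all outputs have the same degree. Let its weights be randomly ordered, and retain the top $\alpha$. If $\lambda:=N/(pmn)\le1$, then*

$$\phi-\lambda\Big(300+26\log\frac1\lambda\Big)\ \le\ \mathbb E[X]\ \le\ \phi+\lambda+N^{-1/2}.$$

*Proof.* In Appendix A.3.

The sparse-layer corollary of Balwani and Krzyston replaces $mn$ by $pmn$ in (1) and caps the result at $1$. For $m=n$ and $p\le1/6$ it asserts that $\mathbb E[X]=1$. Corollary 3.5 shows that this is false: for regular masks of fixed density, $\mathbb E[X]\to0.838\ldots$

## 4. Numerical Results

Table 1 evaluates the bounds on the layer shapes of the MNIST network used by Balwani and Krzyston. The entries are rounded values of the formulas, not simulations.

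**Table 1.** Lower bounds on $\mathbb E[X]$ for randomly ordered weights, and the predicted overlap.

| Layer | Bound (1) | $1-1/e$ | Theorem 3.2 | $\phi$ |
|---|---|---|---|---|
| $784\times100$ | 0.055 | 0.632 | **0.709** | 0.713 |
| $100\times100$ | 0.170 | 0.632 | **0.817** | 0.838 |
| $100\times10$ | 0.049 | 0.632 | **0.685** | 0.697 |

For very small layers, $1-1/e$ can exceed the lower bound of Theorem 3.2. The constants in Theorem 3.3 are not optimized, and its lower bound is informative only when $1/\lambda$ exceeds several hundred.

## 5. Discussion & Future Work

Like (1), our results concern one pruning step under a model for the weights. They do not describe training. Balwani and Krzyston measured overlaps of about 40% in trained layers, well below the bounds in Table 1, which indicates that those weights are not randomly ordered. Theorem 3.3 allows large weights to concentrate on some neurons, but it still assumes independence.

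It remains to treat the dependence created by training or by weight sharing. We also leave open whether $\mathbb E[X]\ge\phi$ holds with no error term for every fully connected layer.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.3

Let $\Gamma$ be the multigraph with independent $\operatorname{Poisson}(a_{uv})$ edge multiplicities. Its underlying simple graph has the law of the pruned graph. By (2), we must show that

$$0\le\mathbb E\kappa(\Gamma)-U(A)\le\lambda N\big(300+26\log(1/\lambda)\big).\tag{3}$$

We explore $\Gamma$ one component at a time and follow the prediction for the unexplored part. A concave potential pays for the error made inside a component (Step 2) and for the error made when starting one (Step 3). Once the remaining branching process rarely survives, we count cycles directly (Step 4).

We use two standard tools.

- *The Mecke formula.* An expected sum over tuples of distinct points of a Poisson process equals the intensity-weighted sum in which the tuple is added to an independent copy of the process.
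- *The BK inequality* (van den Berg & Kesten, 1985). For independent edges, the probability that two increasing events are witnessed by disjoint edge sets is at most the product of their probabilities.

#### Step 1: States and the potential

A *state* is a pair $(W,h)$ with $W\subseteq V$ and $h\in[0,\infty)^W$. The vector $h$ plays the role of the ghost field in percolation (Aizenman & Barsky, 1987).

For $u\in W$, let $T_u$ be the branching process started at $u$ with types restricted to $W$. Let $h(T_u)$ be the sum of $h$ over its individuals. Define

$$q_u=\mathbb E\big[e^{-h(T_u)};\,|T_u|<\infty\big],\qquad s_u=1-q_u\qquad(u\in W).$$

Put $q_u=s_u=0$ outside $W$, and let $z=As\in\mathbb R^V$. Conditioning on the first generation gives

$$q_u=e^{-h_u-z_u}\qquad(u\in W).\tag{4}$$

By dominated convergence, $q$ is continuous in $h$, and it is continuously differentiable in $h_v$ where $h_v>0$.

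Let $d_u=h_u+\sum_{w\in W}a_{uw}$. For nonnegative $x$ supported on $W$, put

$$F(x)=\sum_{u\in W}x_u(1-\log x_u-d_u)+\tfrac12x^{\mathsf T}Ax .$$

By (4), $q$ is a stationary point of $F$. Consequently

$$U:=F(q)=\sum_uq_u-\tfrac12q^{\mathsf T}Aq,\qquad \frac{\partial U}{\partial h_v}=-q_v\quad(h_v>0).$$

At the state $(V,0)$ we have $U=U(A)$. Finally, set

$$\varepsilon=\sqrt\lambda,\qquad\psi(z)=\int_0^z\frac{dt}{e^t-1+\varepsilon},\qquad\Psi=\sum_{u\in V}\psi(z_u).$$

The function $\psi$ is increasing and concave, and $z\psi'(z)\le1$.

**Lemma A.1.** *In every state, each $\delta\in\mathbb R^W$ satisfies*

$$\delta^{\mathsf T}A\delta\le\sum_{u\in W}\Big(1-\frac{s_u}2\Big)\frac{\delta_u^2}{q_u}.$$

*Proof.* By continuity we may assume $h>0$, so that $s>0$ on $W$. The inequality $2\delta_u\delta_w\le\delta_u^2s_w/s_u+\delta_w^2s_u/s_w$ gives the Schur test

$$\delta^{\mathsf T}A\delta\le\sum_{u\in W}\delta_u^2\,z_u/s_u.\tag{5}$$

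By (4), $q_uz_u\le-q_u\log q_u\le s_u-s_u^2/2$. ∎

To *remove* $v\in W$ is to pass to the state $\big(W\setminus\{v\},(h_u+a_{uv})_{u\ne v}\big)$. For a function $f$ of the state, write $f^v$ for its value after this removal. Let $\nu_v$ be the number of individuals of type $v$ in $T_w$. An individual of type $u$ has no child of type $v$ with probability $e^{-a_{uv}}$, so

$$q_w^v=\mathbb E\big[e^{-h(T_w)};\,|T_w|<\infty,\ \nu_v=0\big]\qquad(w\in W).\tag{6}$$

**Lemma A.2.** *In every state, $\Delta_v:=U^v-U+q_v$ satisfies*

$$0\le\Delta_v\le2\lambda\sum_{u\in V}a_{uv}\psi'(z_u).$$

*Proof.* Removal leaves the remaining $d_u$ unchanged, so the new $F$ is the restriction of the old one to the face $x_v=0$. Let $\hat q$ be $q$ with its $v$-coordinate set to zero. Stationarity gives $F(q)-F(\hat q)=q_v$, and so $\Delta_v=F(q^v)-F(\hat q)$.

By (6), $q^v\le\hat q$. On the segment between these points, the Hessian $A-\operatorname{diag}(1/x_u)$ of the restricted function is negative semidefinite by Lemma A.1. Since $q^v$ is stationary on the face, $\Delta_v\ge0$.

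Put $\delta=\hat q-q^v$, and let $r_u=\delta_u/q_u\in[0,1)$ for $u\in W\setminus\{v\}$. Expanding $F$ and using (4) gives

$$\Delta_v=q_v\sum_ua_{uv}\delta_u-\sum_uq_u\big[r_u+(1-r_u)\log(1-r_u)\big]+\tfrac12\delta^{\mathsf T}A\delta ,$$

with sums over $W\setminus\{v\}$. The bracket is at least $r_u^2/2+r_u^3/6$. Lemma A.1 therefore yields

$$\Delta_v\le\sum_uq_u\Big(a_{uv}r_u-\frac{s_ur_u^2}4-\frac{r_u^3}6\Big).$$

Dropping either negative term and maximizing over $r_u\ge0$ bounds each summand by

$$\min\Big\{\frac{q_ua_{uv}^2}{s_u},\ a_{uv}^{3/2}\Big\}\le\frac{\lambda a_{uv}}{\max\{s_u/q_u,\ \varepsilon\}}\le\frac{2\lambda a_{uv}}{s_u/q_u+\varepsilon}.$$

If $s_u=0$, only the second entry of the minimum is used. By (4), $s_u/q_u\ge e^{z_u}-1$, which finishes the proof. ∎

#### Step 2: Exploring a component

Start from $(W,0)$ and remove a root. From then on, $h_u$ is the total rate of the unexamined edges between $u$ and the removed vertices.

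While $h\neq0$, choose $v$ with $h_v>0$ and *test* it by examining those edges. With probability $e^{-h_v}$ there are none, and we set $h_v=0$. Otherwise we remove $v$.

Each test either removes a vertex or shrinks the support of $h$, so the number of tests is bounded. The process ends at $(W\setminus C,0)$, where $C$ is the component of the root in $\Gamma[W]$. No edge inside $W\setminus C$ has been examined. Thus $\bar\kappa(W):=\mathbb E\kappa(\Gamma[W])$ satisfies

$$\bar\kappa(W)=1+\mathbb E\,\bar\kappa(W\setminus C).\tag{7}$$

**Lemma A.3.** *Along the tests, $U$ is a submartingale and $U+2\lambda\Psi$ is a supermartingale. For each $u\in V$, the quantity $z_u+\sum_{w\text{ removed}}a_{uw}$ is also a supermartingale.*

*Proof.* Put $\mathcal L_vf=f^v-f-\partial f/\partial h_v$. Since $f^v$ does not depend on $h_v$, the expected change of $f$ in a test of $v$ is

$$\int_0^{h_v}e^{-t}\,(\mathcal L_vf)(W,h-t\mathbf e_v)\,dt .$$

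First, $\mathcal L_vU=\Delta_v\ge0$. Next, (6) gives

$$\mathcal L_vq_w=\mathbb E\big[(\mathbf 1_{\nu_v=0}-1+\nu_v)e^{-h(T_w)};\,|T_w|<\infty\big]\ge0 .$$

Since $s_w=\mathbf 1_{w\in W}-q_w$, it follows that $\mathcal L_vz_u\le-a_{uv}$. The test removes $v$ with probability $\int_0^{h_v}e^{-t}dt$, so the last assertion follows.

Finally, concavity of $\psi$ gives

$$\mathcal L_v\Psi\le\sum_u\psi'(z_u)\,\mathcal L_vz_u\le-\sum_ua_{uv}\psi'(z_u).$$

Lemma A.2 now shows that $\mathcal L_v(U+2\lambda\Psi)\le0$. ∎

Write $U(W)$ and $\Psi(W)$ for the values at $(W,0)$. For any root $v$,

$$1+\mathbb E\,U(W\setminus C)\ge1+U^v=U(W)+s_v+\Delta_v\ge U(W).$$

Induction using (7) gives $\bar\kappa(W)\ge U(W)$. This is the first inequality in (3).

#### Step 3: The cost of a root

In this step, $q$, $s$ and $z$ are evaluated at $(W,0)$. The next proof uses a Wald-type inequality in the spirit of Ball (1986), together with the directed description of a component (see Biskup et al., 2007).

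**Lemma A.4.** *The component $C$ of $v$ in $\Gamma[W]$ satisfies*

$$s_v\le10\lambda\,\mathbb E\sum_{u\in C}\big(1+\psi'(z_u)\big).$$

*Proof.* Give each ordered pair $(w,u)$ in $W$ an independent $\operatorname{Poisson}(a_{wu})$ number of arcs. The set reachable from $v$ has the law of $C$, because a breadth-first search examines each pair in at most one direction.

For $v\in S\subseteq W$, put $J_u(S)=\sum_{w\in S}a_{uw}$. The reachable set equals $S$ with probability $P_S\exp\big(-\sum_{u\in W\setminus S}J_u(S)\big)$, where $P_S$ is the probability that $v$ reaches all of $S$ inside $S$.

Now delete each arc into $u$ independently with probability $s_u/2$. Any fixed arborescence from $v$ spanning $S$ survives with probability $\prod_{u\in S\setminus\{v\}}(1-s_u/2)$. Hence $P_S$ is multiplied by at least this factor. The probabilities of the possible reachable sets still sum to one, so

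$$\mathbb E\Big[\prod_{u\in C}\Big(1-\frac{s_u}2\Big)\exp\Big(\frac12\sum_{u\in W\setminus C}s_uJ_u(C)\Big)\Big]\le1-\frac{s_v}2 .$$

Let $k=|C|$, and let $\bar s$ be the mean of $s$ over $C$. We have

$$\sum_{u\in W\setminus C}s_uJ_u(C)\ge\sum_{u\in C}z_u-\lambda k^2\bar s,$$

and, by (4),

$$\Big(1-\frac{s_u}2\Big)^2e^{z_u}=1+\frac{s_u^2}{4(1-s_u)}\ge\frac1{1-s_u^2/4}\ge e^{s_u^2/4}.$$

Since $\sum_{u\in C}s_u^2\ge k\bar s^2$, we obtain $\mathbb Ee^{-D}\le1-s_v/2$, where $D=k\bar s(4\lambda k-\bar s)/8$. Therefore $s_v\le2\,\mathbb E\min\{1,\max(D,0)\}$.

If $D>0$, then $\bar s<4\lambda k$ and $D\le\lambda k^2$. In that case

$$(\bar s+\varepsilon)\min\{1,D\}\le\bar s+\varepsilon\sqrt D\le5\lambda k .$$

By convexity, $k/(\bar s+\varepsilon)\le\sum_{u\in C}1/(s_u+\varepsilon)$. Finally, $1/(s_u+\varepsilon)\le1/(s_u+\varepsilon q_u)\le1+\psi'(z_u)$. ∎

Define

$$M(W)=\tfrac12\sum_{u\in W}s_u^2z_u,\qquad\Phi(W)=U(W)+24\lambda\Psi(W)+22\lambda|W| .$$

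**Lemma A.5.** *If $M(W)\ge30\lambda N$, there is a random choice of root for which $1+\mathbb E\,\Phi(W\setminus C)\le\Phi(W)$.*

*Proof.* Put $\rho_v=s_vz_v/2$ and $R=\sum_v\rho_v$. Choose the root $v$ with probability $\rho_v/R$, independently of $\Gamma$. The mean of $s_v$ is $\sigma=M(W)/R$, and the hypothesis says that

$$\lambda N/R\le\sigma/30.\tag{8}$$

We first bound the effect on $z$ of removing the root. Let $Q=\operatorname{diag}(q)$. Apply (6), and then the Mecke formula generation by generation, to get

$$\sum_v\rho_v(q_w-q_w^v)\le\mathbb E\big[\rho(T_w);\,|T_w|<\infty\big]=\sum_{j\ge0}\big((QA)^jQ\rho\big)_w .$$

Since $\rho_u\le z_u^2/2\le e^{z_u}-1-z_u$, we have $Q\rho\le s-QAs$. The series is thus bounded by a telescoping one, and its sum is at most $s_w$. Also $z_u^v+a_{uv}-z_u=\sum_wa_{uw}(q_w-q_w^v)$. Averaging over the root gives

$$\mathbb E\big[z_u^v+a_{uv}-z_u\big]\le z_u/R.\tag{9}$$

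Lemma A.2 and concavity of $\psi$ show that

$$1+(U+2\lambda\Psi)^v-(U+2\lambda\Psi)\le s_v+2\lambda\sum_u\psi'(z_u)\,(z_u^v+a_{uv}-z_u).$$

Let a star denote values at $(W\setminus C,0)$. Lemma A.3, (9), the bound $z\psi'(z)\le1$ and (8) give

$$1+\mathbb E[U^*+2\lambda\Psi^*]-(U+2\lambda\Psi)\le\sigma+\frac{2\lambda N}R\le\frac{16}{15}\sigma.\tag{10}$$

It remains to bound $\sigma$. By Lemma A.3 and (9), $\mathbb E[z_u^*+J_u(C)]\le z_u+z_u/R$. Concavity of $\psi$ turns this into

$$\sum_u\psi'(z_u)\,\mathbb EJ_u(C)\le\Psi-\mathbb E\Psi^*+N/R .$$

A test removes $u$ with probability at most $h_u$, and the values of $h_u$ at the tests of $u$ sum to at most $J_u(C)$. Hence $\mathbb P(u\in C)\le\rho_u/R+\mathbb EJ_u(C)$. Moreover $\sum_u\rho_u\psi'(z_u)\le N/2$. Averaging Lemma A.4 over the root now yields

$$\sigma\le10\lambda\big(\mathbb E|C|+\Psi-\mathbb E\Psi^*\big)+15\lambda N/R .$$

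By (8), the last term is at most $\sigma/2$. Thus $\frac{16}{15}\sigma\le22\lambda(\mathbb E|C|+\Psi-\mathbb E\Psi^*)$. Substituting this into (10) proves the lemma. ∎

#### Step 4: The remaining graph

**Lemma A.6.** *If $\lambda\le1/4$, then every $W\subseteq V$ satisfies*

$$\bar\kappa(W)\le U(W)+9M(W)+\lambda N\big(1+2\log(1/\lambda)\big).$$

*Proof.* Let $a(W)$ be the sum of $a_{uv}$ over unordered pairs in $W$. At the state $(W,0)$,

$$U(W)-|W|+a(W)=\sum_{u\in W}\Big(z_u-s_u-\frac{s_uz_u}2\Big)\ge0,$$

because $-\log(1-s)\ge s/(1-s/2)$.

Obtain $\Gamma'$ from $\Gamma[W]$ by deleting each edge independently with probability $\lambda$. Let $\beta_1$ be its first Betti number, which is the least number of edges whose deletion leaves a forest. Euler's formula gives

$$\bar\kappa(W)\le\mathbb E\kappa(\Gamma')=|W|-(1-\lambda)a(W)+\mathbb E\beta_1\le U(W)+\lambda a(W)+\mathbb E\beta_1.\tag{11}$$

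For the rest of the proof, evaluate $q,s,z$ at a constant field $h\equiv h_0>0$, so that $s>0$ on $W$. Put

$$b_u=-\log q_u\ge z_u,\qquad\theta_u=s_u/b_u\in(0,1),\qquad M'=\tfrac12\sum_{u\in W}s_u^2b_u .$$

Then $M'\to M(W)$ as $h_0\downarrow0$. The inequality $b\le e^b-1$ gives both $1-\theta_u\le s_u$ and $b_u/s_u\le1+b_u$. If $b_u>1$, then $s_u^3>1/4$. In all cases, therefore, $b_u/s_u\le2+4s_u^2b_u$. Applying (5) with $\delta\equiv1$ gives

$$a(W)\le N+4M'.\tag{12}$$

Define the *score* of a path or cycle to be the product of $\theta$ over its vertices. Two parallel edges count as a cycle.

*Paths.* We claim that for $0\le r<1$,

$$\mathbb P\big(\Gamma[W]\text{ has a path from }u\text{ of score at most }r\big)\le\frac{s_u}{1-r}.\tag{13}$$

We induct on the number of edges allowed in the path. If $\theta_u\le r$, the right side is at least $1$. If $\theta_u>r$, the path must consist of an edge $uw$ followed by a shorter path that avoids $u$ and has score at most $r/\theta_u$.

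Condition on the edges not incident to $u$. Jensen's inequality and the induction hypothesis bound the probability by $1-e^{-gb_u}$, where $g=(1-r/\theta_u)^{-1}\ge1$. The function $(1-e^{-t})^{-1}-t^{-1}$ is increasing, since its derivative is $t^{-2}-(2\sinh(t/2))^{-2}$. Hence

$$\frac1{1-e^{-gb_u}}\ge\frac1{s_u}-\frac1{b_u}+\frac1{gb_u}=\frac{1-r}{s_u},$$

which proves (13).

A path from $u$ to $v$ of score at most $1/4$ can be split at the first vertex where its running score is at most $1/2$. This gives edge-disjoint paths from $u$ and from $v$, each of score at most $1/2$. By (13) and the BK inequality, such a path exists with probability at most $4s_us_v$.

*Cycles.* Let $B_{uv}=a_{uv}\sqrt{\theta_u\theta_v}$ for $u,v\in W$. This symmetric matrix is similar to the nonnegative matrix $(\theta_ua_{uv})$, and $\theta_u(As)_u\le s_u$. Its spectral radius is therefore at most $1$. For $\ell\ge2$ it follows that

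$$\operatorname{tr}B^\ell\le\operatorname{tr}B^2\le\lambda\sum_{u,v}B_{uv}\le\lambda N .$$

The expected total score of the cycles of $\Gamma'$ is thus at most

$$\sum_{\ell\ge2}\frac{(1-\lambda)^\ell\operatorname{tr}B^\ell}{2\ell}\le\frac{\lambda N}2\log\frac1\lambda .$$

*Breaking all cycles.* Mark each edge $uv$ of $\Gamma'$ independently with probability $1-\sqrt{\theta_u\theta_v}\le s_u+s_v$. The probability that a given cycle has no mark equals its score. Make two kinds of deletion:

1. Delete one edge from each cycle that has score above $1/4$ or has no mark.
2. Delete every marked edge that lies on a cycle of score at most $1/4$.

What remains is a forest. The expected number of deletions of the first kind is at most four times the expected total score. By the Mecke formula and the path estimate, the expected number of the second kind is at most

$$\sum_{\{u,v\}}a_{uv}(s_u+s_v)\cdot4s_us_v=4\sum_us_u^2z_u\le8M'.$$

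So $\mathbb E\beta_1\le2\lambda N\log(1/\lambda)+8M'$. Substitute this and (12) into (11), use $4\lambda\le1$, and let $h_0\downarrow0$. ∎

#### Step 5: Conclusion

Lemma A.1 with $\delta=q$ shows that $U\ge0$. The second inequality in (3) is therefore trivial when $\lambda>1/4$.

Suppose that $\lambda\le1/4$. We show by induction on $|W|$ that

$$\bar\kappa(W)\le\Phi(W)+\lambda N\big(271+2\log(1/\lambda)\big).$$

If $M(W)<30\lambda N$, this follows from Lemma A.6. Otherwise it follows from (7), the induction hypothesis and Lemma A.5. Now take $W=V$ and use

$$\Psi\le N\psi(\infty)=N\,\frac{\log(1/\varepsilon)}{1-\varepsilon}\le N\log\frac1\lambda .$$

This proves (3).

For the last assertion of the theorem, let $Z$ be the number of weights above the threshold. The two retained sets are nested. The difference of their values of $\alpha X$ thus lies between $-(k-Z)_+$ and $(Z-k)_+$. Both positive parts have mean $\frac12\mathbb E|Z-k|\le\sqrt k/2$. ∎

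### A.2 Proof of Proposition 3.4

The branching process is critical, so $q\equiv1$ and $U(A)=d$. The multigraph $\Gamma$ has $2d$ vertices and $d$ edges on average. Hence $\mathbb E\kappa(\Gamma)-U(A)=\mathbb E\beta_1(\Gamma)$.

Call a cycle *short* if its length lies between $4$ and $L=\lfloor d^{1/3}/2\rfloor$. Writing $(d)_i$ for the falling factorial, the expected number of short cycles is

$$\sum_{2\le i\le L/2}\frac{(d)_i^2}{2i\,d^{2i}}=\Big(\frac16-o(1)\Big)\log d .$$

If a short cycle shares an edge with another, then two of its vertices are joined by a path of at most $L$ edges that uses none of its own edges. Between two given vertices, the expected number of paths of any given length is at most $1/d$. By the Mecke formula, such cycles account for at most a fraction $L^3/d\le1/8$ of the expectation above.

The other short cycles are pairwise edge-disjoint. Hence $\mathbb E\beta_1(\Gamma)\ge(7/48-o(1))\log d$, which exceeds $\frac17\log d$ for large $d$. Since $\lambda N=2$, the proposition follows. ∎

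### A.3 Proof of Corollary 3.5

Put $a_e=\lambda$ on every edge. The row sums of $A$ are $N/m$ at inputs and $N/n$ at outputs. Thus $q$ equals $x$ on inputs and $y$ on outputs, and $N-U(A)=N\phi$.

Let $f(k)$ be the mean of $N-\kappa(S)$ over edge sets $S$ of size $k$, interpolated linearly. Then $f(0)=0$ and $f(\alpha)=\alpha\mathbb E[X]$. The increments of $f$ lie in $[0,1]$. They are nonincreasing because $N-\kappa$ is submodular.

Let $Z\sim\operatorname{Bin}(|E|,1-e^{-\lambda})$. Then $\mathbb Ef(Z)=N-\mathbb E\kappa(\Gamma)$ and $N(1-\lambda/2)\le\mathbb EZ\le N\le|E|$. Concavity gives

$$\mathbb Ef(Z)\le f(N)\le\frac N\alpha f(\alpha)=N\,\mathbb E[X],$$

so the lower bound follows from (3).

For the upper bound, note that $\lambda N\ge4$ and $\operatorname{Var}Z\le N$. By (3),

$$f(\alpha)\le\mathbb Ef(Z)+\mathbb E(\alpha-Z)_+\le N\phi+\frac{\lambda N}2-1+\frac{\sqrt N}2.\tag{14}$$

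Now divide by $\alpha$, using $N\phi-1\le\alpha\phi$ and $N\le2\alpha$. ∎

### A.4 Proof of Theorem 3.2

Put $\lambda=N/(mn)\le2/n$ and $U=mx+ny-Nxy=N(1-\phi)$.

#### Step 1: Independent draws

Draw edges of the layer independently and uniformly. Let $H$ be the multigraph formed by the first $\alpha$ draws, and let $S$ consist of the first $\alpha$ distinct edges drawn. Then $S$ has the law of the retained set and contains every edge of $H$.

The expected number of isolated inputs in $H$ exceeds that in $S$ by exactly $\gamma$, so $\gamma\ge0$. Every other component contains an output, and adding edges cannot increase the number of such components. Hence

$$\mathbb E\kappa(S)\le\mathbb E\kappa(H)-\gamma.\tag{15}$$

#### Step 2: Tree components

Let $\tau_{ij}$ be the number of spanning trees of $K_{i,j}$. Thus $\tau_{10}=\tau_{01}=1$, $\tau_{ij}=i^{j-1}j^{i-1}$ for $i,j\ge1$ (Scoins, 1962), and $\tau_{ij}=0$ otherwise. Define

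$$\pi_{ij}=\frac{m^in^j}{i!\,j!}\,\tau_{ij}\,\lambda^{i+j-1}e^{-Ni/m-Nj/n}.$$

Consider the two-type branching process in which inputs have $\operatorname{Poisson}(N/m)$ output children and outputs have $\operatorname{Poisson}(N/n)$ input children. Started at an input, it produces a given rooted tree $T$ with $i$ inputs and $j$ outputs with probability

$$(\lambda m)^{i-1}(\lambda n)^je^{-Ni/m-Nj/n}/|\operatorname{Aut}T| .$$

Such a tree has $i!\,j!/|\operatorname{Aut}T|$ labellings. Summing over all finite trees gives $\sum i\pi_{ij}=mx$, and likewise $\sum j\pi_{ij}=ny$.

Cutting a distinguished edge splits a tree into an input-rooted tree and an output-rooted tree. Therefore $\sum(i+j-1)\pi_{ij}=\lambda(mx)(ny)=Nxy$. Subtracting gives $\sum\pi_{ij}=U$.

Let $t_{ij}$ be the expected number of tree components of $H$ with $i$ inputs and $j$ outputs. Suppose $i<m$ and $j<n$, and put

$$\xi=1-\frac im,\qquad\chi=1-\frac jn,\qquad\zeta=1-\frac{i+j}N=\frac{m\xi+n\chi}N .$$

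Each tree edge must be drawn once, and the other $N\zeta$ draws must avoid the vertices of the tree. So

$$t_{ij}=\pi_{ij}\cdot\frac{(m)_i}{m^i}\,\frac{(n)_j}{n^j}\,\frac{(N)_{i+j}}{N^{i+j}}\,(\xi\chi)^{N\zeta}\,e^{Ni/m+Nj/n}.$$

The sequence $k!\,e^kk^{-k-1/2}$ is decreasing, which gives $(m)_i/m^i\le e^{-i}\xi^{-m\xi-1/2}$. Treating the other two ratios in the same way, we obtain $t_{ij}\le\pi_{ij}(\xi\chi\zeta)^{-1/2}e^g$, where

$$g=n\chi\log\frac\xi\zeta+m\xi\log\frac\chi\zeta+(m-n)(\xi-\chi).$$

We have $\xi-\zeta=n(\xi-\chi)/N$ and $\chi-\zeta=-m(\xi-\chi)/N$. The inequality $\log t\le t-1$ therefore gives

$$g\le(\xi-\chi)\Big[\frac{n^2\chi-m^2\xi}{N\zeta}+m-n\Big]=-\frac{mn(\xi-\chi)^2}{N\zeta}\le0 .$$

Since $\zeta\ge\xi\chi$, it follows that $\xi\chi\,t_{ij}\le\pi_{ij}$. This last inequality is trivial when $i=m$ or $j=n$.

Every component satisfies $1\le\xi\chi+i/m+j/n$, and the terms $i/m+j/n$ sum to $2$ over all components. The expected number of tree components is thus at most $U+2$.

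#### Step 3: Components containing a cycle

These correspond to the components of the 2-core of $H$, obtained by repeatedly deleting vertices of degree at most one. Condition on which draws lie in the core, on all other draws, on the input ends of the core draws, and on the multiset of their output ends.

Rearranging these output ends preserves all degrees and the set of core draws. All rearrangements are therefore equally likely. So the core is given by a uniform matching of input half-edges to output half-edges, with all degrees at least two.

Expose this matching one pair at a time, starting each component at an unseen output. Call a half-edge *open* if it is unmatched and its vertex has been seen. At each step, match an open input half-edge if there is one, and an open output half-edge otherwise.

Since all degrees are at least two, a step can complete a component only if exactly one half-edge is open on each side. If $l$ outputs of the core are unseen at such a step, at least $2l+1$ output half-edges are unmatched. The step then completes the component with probability at most $1/(2l+1)$.

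Whether or not it does so, a new output is seen before the next such step. Each $l\in\{0,\dots,n-1\}$ thus occurs at most once. The expected number of components of the core is at most

$$\sum_{l=0}^{n-1}\frac1{2l+1}\le1+\tfrac12\log n .$$

Together with Step 2, this gives $\mathbb E\kappa(H)\le U+3+\frac12\log n$. The lower bound of the theorem follows from (15) and (2).

#### Step 4: The upper bound

If $n\ge\sqrt N$, then $\lambda N/2\le\sqrt N$, and the upper bound follows from (14) and $\gamma\ge0$.

Suppose $n<\sqrt N$. Step 2 gives $U\le\pi_{10}+\sum j\pi_{ij}\le me^{-N/m}+n$. Using $1-1/m\ge e^{-1/(m-1)}$, we get

$$m\Big(1-\frac1m\Big)^\alpha\ge me^{-N/m}e^{-n/(m(m-1))}\ge me^{-N/m}-1\ge U-n-1 .$$

Besides its isolated inputs, $S$ has at least one further component. Hence $\mathbb E\kappa(S)\ge U-n-\gamma$, and (2) gives $\alpha\mathbb E[X]\le N\phi+\gamma+\sqrt N$. ∎
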